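# ENTRAINMENT AND CHAOS IN THE MODIFIED INVERSE-FREE DYNAMICAL SYSTEM FOR ABSOLUTE VALUE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified inverse-free dynamical system of Han et al. (J. Nonlinear Var. Anal. 7 (2023), 909–923) solves $Ay-|y|=b$, where $\sigma_{\min}(A)>1$, using a scalar gain made of two powers of norms of the residual. For constant $b$, the gain only changes the speed along the orbits. This paper asks whether the system still forgets its initial state when $b$ varies in time. The dimension is at least two, and the exponents $\mu,\nu>-1$ are distinct unless the two norms coincide. For Euclidean norms, a bound $\sigma_{\min}(A)\ge\sigma_0>1$ guarantees forgetting exactly when
$$\sigma_0\ge\max\Big\{\frac{2+\mu}{2\sqrt{1+\mu}},\ \frac{2+\nu}{2\sqrt{1+\nu}}\Big\}.$$
For general $\ell_p$-norms, we decide in each dimension whether any such bound exists. Whenever a bound fails, there is a matrix satisfying it whose period maps under smooth periodic inputs approximate, after rescaling, every continuous function of one variable. The system can then have arbitrarily many periodic responses, together with chaotic solutions. If a quasi-norm with $p<1$ carries a nonzero exponent, this happens for every matrix with $\sigma_{\min}(A)>1$.

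**Keywords.** Absolute value equations; Inverse-free dynamical system; Time-varying data; Entrainment; Chaos.

## 1. Introduction

This paper concerns the absolute value equation (AVE) with a moving right-hand side,
$$Ay-|y|-b(t)=0,\tag{1.1}$$
where $A\in\mathbb R^{m\times m}$, $b(t)\in\mathbb R^m$, and $|y|$ is taken componentwise. If the least singular value of $A$ exceeds one, then (1.1) has exactly one solution at each time [1].

Several dynamical systems solve the AVE without inverting a matrix. Writing $\Lambda=Ay-|y|-b$, Chen et al. [2] introduced the flow $\dot y=-hA^\top\Lambda$. Han et al. [3] added a residual-dependent gain and obtained the inverse-free dynamical system (IFDS)
$$\dot y=-h\big[\alpha\|\Lambda\|_p^{\mu}+\beta\|\Lambda\|_q^{\nu}\big]A^\top\Lambda,\qquad h,\alpha,\beta,p,q>0.\tag{1.2}$$
They proved global convergence with sublinear or exponential rates, and their experiments favoured non-Euclidean choices such as $q=0.5$. The fixed-time system of Li et al. [4] is the case $p=q=2$, $-1<\mu<0<\nu$. Related designs use inertia [5] or delays [6], or treat generalized AVEs [7]. These works take $b$ to be constant.

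For constant $b$, system (1.2) is a time change of the flow in [2], so the gain cannot alter the orbits. This is no longer true if the data change while the system runs, as they do in real-time use. A basic requirement is then *entrainment*: the output should eventually depend on the input alone, and not on the initial state. The flow in [2] is strongly monotone, so it is entrained by standard contraction arguments [8, 9]. Those arguments do not apply directly to (1.2), because two solutions see different gains. To our knowledge, it has not been asked which gains preserve entrainment.

We answer this question for $m\ge2$ and $\mu,\nu>-1$, assuming that $\mu\ne\nu$ or $p=q$.

1. For Euclidean norms, we find exactly which lower bounds on $\sigma_{\min}(A)$ guarantee entrainment. This covers the fixed-time system of [4].
2. For general $p$ and $q$, we give a necessary and sufficient condition for such a bound to exist. If a non-Euclidean norm has a nonzero exponent, the condition fails in all large dimensions.
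3. Whenever a bound fails, some matrix satisfying it makes the system *universal*: its rescaled period maps approximate any continuous function of one variable.
4. If a norm index below one has a nonzero exponent, every matrix with $\sigma_{\min}(A)>1$ is universal. This includes the test matrix of [3] with the first parameter set chosen there.

The mechanism is that the gain stretches nearby states apart and the absolute value folds them.

Some ingredients have precedents. The planar Euclidean case of our monotonicity estimate is the sector condition used for the complex Ginzburg–Landau equation by Okazawa and Yokota [10]. Chaos caused by shear is known for kicked or noisy oscillators with a limit cycle [11, 12], whereas (1.2) has a globally attracting equilibrium for every constant input. Enlarging a control family by convex combinations and limits is a standard technique [13]. Approximation by controlled flows is studied in [14], where the weights are controls. Here the matrix is fixed and only $b$ varies.

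Section 2 sets up the problem, and Section 3 studies a single term of the gain. The theorems are proved in Section 4. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

**2.1. Notations.** Throughout, $m\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\|v\|_p=(\sum_i|v_i|^p)^{1/p}$ for $0<p<\infty$. We write $I$ for the identity, $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $\sigma=\sigma_{\min}(A)$. Let $U$ be the set of vectors with no zero coordinate. For $v\in U$, put
$$j(v)=\nabla\log\|v\|_p=\frac{\big(\operatorname{sgn}(v_i)|v_i|^{p-1}\big)_i}{\|v\|_p^p},\qquad\text{so that } j(v)^\top v=1.$$
For $\mu>-1$, define
$$k_\mu=\frac{|\mu|}{2+\mu}<1,\qquad \sigma^*(\mu)=\frac1{\sqrt{1-k_\mu^2}}=\frac{2+\mu}{2\sqrt{1+\mu}},\qquad K_{p,m}=\sup_{v\in U}\|v\|\,\|j(v)\|.$$
We use the convention $0\cdot\infty=0$.

**2.2. Problem formulation.** Let $N(y)=Ay-|y|$ and $\phi_{\mu,p}(r)=\|r\|_p^\mu r$, with $\phi_{\mu,p}(0)=0$. Then IFDS (1.2) reads
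$$\dot y=-hA^\top\big[\alpha\phi_{\mu,p}+\beta\phi_{\nu,q}\big]\big(N(y)-b(t)\big).\tag{2.1}$$
An *input* is a bounded, piecewise continuous function $b$. We call $(\mu,p)$ and $(\nu,q)$ the two *terms* of the gain. Their roles are symmetric, so every statement about $(\mu,p)$ also applies to $(\nu,q)$. The following assumptions are in force throughout.

**Assumption 2.1.** $\sigma>1$.

**Assumption 2.2.** $\mu,\nu>-1$, and either $\mu\ne\nu$ or $p=q$.

**Remark 2.1.** The bound $\mu,\nu>-1$ makes (2.1) continuous in $y$. The field need not be Lipschitz, and we do not assume that solutions are unique.

**2.3. Definitions and technical lemmas.**

**Definition 2.1.** IFDS (2.1) is *entrained* if, for every input, any two solutions satisfy $\|y_1(t)-y_2(t)\|\to0$. A number $\sigma_0>1$ is a *safe bound* in dimension $m$ if (2.1) is entrained for every $A\in\mathbb R^{m\times m}$ with $\sigma_{\min}(A)\ge\sigma_0$.

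**Definition 2.2.** IFDS (2.1), or its matrix $A$, is *universal* if there is a unit vector $\xi$ with the following property. For every continuous $f:[-1,1]\to\mathbb R$ and every $\varepsilon>0$, there are $\rho,T>0$ and a $C^\infty$ input of period $T$ such that every solution with $\|y(0)\|\le\rho$ satisfies
$$\Big\|\frac{y(T)}\rho-f\Big(\frac{\xi^\top y(0)}\rho\Big)\xi\Big\|<\varepsilon.\tag{2.2}$$

**Lemma 2.1.** *If $\|b(t)\|\le B$, then the field (2.1) points strictly inward on every sphere $\|y\|=R>B/(\sigma-1)$. Hence all solutions exist for $t\ge0$ and satisfy $\|y(t)\|\le\max\{\|y(0)\|,B/(\sigma-1)\}$. This also holds for $\beta=0$.*

*Proof.* We have $\langle y,A^\top(N(y)-b)\rangle\ge\|Ay\|\big((\sigma-1)\|y\|-B\big)$, and the gain is positive when the residual is nonzero. □

**Lemma 2.2.** *Let $\mathcal B$ be a closed ball. Let $G,G_1,G_2,\dots$ be uniformly bounded fields on $[0,T]\times\mathcal B$, measurable in $t$ and continuous in $y$, with $G_n(t,\cdot)\to G(t,\cdot)$ uniformly for almost every $t$. Consider solutions with values in $\mathcal B$.*

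*(i) Any sequence of solutions $y_n$ of $\dot y=G_n$ has a subsequence converging uniformly to a solution of $\dot y=G$.*

*(ii) Let $F$ be continuous and $\Omega$ compact. If $\|y(T)-F(y(0))\|<\varepsilon$ for all solutions of $\dot y=G$ starting in $\Omega$, then the same holds for $G_n$ when $n$ is large.*

*Proof.* Part (i) follows from the Arzelà–Ascoli theorem and dominated convergence. For (ii), apply (i) to a sequence of counterexamples. □

The next lemma shows what universality implies for the dynamics.

**Lemma 2.3.** *Suppose that (2.1) is universal, and let $n\ge2$. There are a smooth input of some period $T$ and pairwise disjoint compact convex sets $C_1,\dots,C_n,D_1,\dots,D_n$ such that:*

*(i) every solution with $y(0)\in C_i$ has $y(T)\in\operatorname{int}C_i$, and some $T$-periodic solution starts in each $C_i$;*

*(ii) for every sequence $(a_l)_{l\ge0}$ in $\{1,\dots,n\}$, some solution has $y(lT)\in D_{a_l}$ for all $l$.*

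*In particular, (2.1) is not entrained.*

*Proof.* Choose disjoint nondegenerate closed intervals $J_1,\dots,J_n,J_1',\dots,J_n'$ in $[-\frac12,\frac12]$. Choose a continuous $f$ with $|f|\le\frac34$ that equals the midpoint of $J_i$ on $J_i$ and takes the values $-\frac34$ and $\frac34$ at the two ends of each $J_i'$. Apply Definition 2.2 with $\varepsilon$ smaller than $\frac14$ and than half the length of each $J_i$. Measure lengths in units of $\rho$, and let $C_i$ and $D_i$ be the parts of the closed unit ball where $\xi^\top y\in J_i$ and $\xi^\top y\in J_i'$, respectively. By (2.2), one period sends the unit ball into its interior and $C_i$ into $\operatorname{int}C_i$.

Suppose first that solutions are unique, so that the period map is continuous. Brouwer's theorem gives a fixed point in each $C_i$. Say that a path *crosses* $D_i$ if it lies in $D_i$ and joins its two flat faces. The segment $J_i'\xi$ is such a path. Along the image of a crossing path, $\xi^\top y$ takes values below $-\frac12$ and above $\frac12$. The image therefore contains a subpath crossing any prescribed $D_{i'}$. Nested compact parameter intervals now give (ii).

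In general, approximate the field uniformly on a large ball by smooth $T$-periodic fields. By Lemmas 2.1 and 2.2(ii), close approximations leave that ball invariant and satisfy (2.2). They therefore have the required solutions. Pass to the limit using Lemma 2.2(i) and a diagonal argument. □

**Lemma 2.4.** *We have $K_{2,m}=1$, and $K_{p,m}=\infty$ for $p<1$. For $p\ge1$ and $g=|\frac12-\frac1p|$,*
$$\tfrac12\big[(m-1)^g+(m-1)^{-g}\big]\le K_{p,m}\le m^g.$$

*Proof.* For $p<1$, let one coordinate of $v$ tend to zero with the others fixed. For $p\ge1$, the lower bound is the value at $v=(1,c,\dots,c)$ with $c=(m-1)^{-1/p}$. For the upper bound, use $\|j(v)\|_{p'}=1/\|v\|_p$, where $p'$ is conjugate to $p$, and compare both norms with the Euclidean norm. The two bounds equal one when $p=2$. □

## 3. Inverse-Free System with One Gain Term

In this section, $\phi=\phi_{\mu,p}$. On $U$,
$$D\phi(v)=\|v\|_p^\mu H(v),\qquad H(v)=I+\mu\,v\,j(v)^\top.\tag{3.1}$$
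Define the margin
$$\chi(\mu,p)=\sqrt{\sigma^2-1}-k_\mu\Big(K_{p,m}\,\sigma+\sqrt{K_{p,m}^2-1}\Big).\tag{3.2}$$
The term $(\mu,p)$ is *admissible* if $\chi(\mu,p)>0$, or if $p=2$ and $\chi(\mu,p)=0$. Thus a term with $\mu=0$ is always admissible, and $(\mu,2)$ is admissible exactly when $\sigma\ge\sigma^*(\mu)$.

**Lemma 3.1.** *Let $(\mu,p)$ be admissible, $b\in\mathbb R^m$, and $u=y_1-y_2\ne0$. Put $r_i=N(y_i)-b$ and $r(s)=r_2+s(r_1-r_2)$. Then $\langle\phi(r_1)-\phi(r_2),Au\rangle>0$, and*
$$\langle\phi(r_1)-\phi(r_2),Au\rangle\ge\Big(1+\frac\mu2\Big)\chi(\mu,p)(\sigma-1)\|u\|^2\int_0^1\|r(s)\|_p^\mu\,ds.\tag{3.3}$$

*Proof.* Put $z=Au$ and $w=r_1-r_2$. Then $\|w-z\|\le\|u\|\le\|z\|/\sigma$. Hence the angle $\gamma$ between $w$ and $z$ is acute, and
$$\sin\gamma\le1/\sigma,\qquad\|w\|\ge(\sigma-1)\|u\|,\qquad\|z\|\ge\sigma\|u\|.\tag{3.4}$$
This settles the case $\mu=0$. Let $\mu\ne0$, so that $p\ge1$.

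Fix $v\in U$ and write $j=j(v)$. Let $\psi$, $a$, $a'$ be the angles between $v$ and $j$, between $v$ and $z$, and between $j$ and $w$. Then $K:=\|v\|\|j\|=1/\cos\psi\le K_{p,m}$. The triangle inequality for angles, applied also to $(-v,-j)$, gives
$$|a-a'|\le\psi+\gamma,\qquad|\psi-\gamma|\le a+a'\le2\pi-|\psi-\gamma|.$$
Since $2\cos a\cos a'=\cos(a-a')+\cos(a+a')$, it follows that
$$\cos(\psi+\gamma)-1\le2\cos a\cos a'\le1+\cos(\psi-\gamma).$$
Multiplying by $K$ yields $|2K\cos a\cos a'-\cos\gamma|\le K+\sqrt{K^2-1}\,\sin\gamma$. Therefore
$$\begin{aligned}\frac{\langle H(v)w,z\rangle}{\|w\|\|z\|}&=\cos\gamma+\mu K\cos a\cos a'\\&\ge\Big(1+\frac\mu2\Big)\Big[\cos\gamma-k_\mu\big(K+\sqrt{K^2-1}\sin\gamma\big)\Big]\ge\Big(1+\frac\mu2\Big)\frac{\chi(\mu,p)}\sigma.\end{aligned}\tag{3.5}$$

If $r_1,r_2\in U$, the continuous function $s\mapsto\langle\phi(r(s)),z\rangle$ is $C^1$ outside a finite set. Integrating its derivative and using (3.1), (3.4) and (3.5) gives (3.3). For general endpoints, shift both by the same small vector into $U$ and apply Fatou's lemma.

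It remains to prove strict positivity when $p=2$ and $\chi=0$. In this case (3.5) holds for every $v\ne0$ by continuity. The derivative above is then nonnegative, and it has the sign of
$$\|r(s)\|^2\langle w,z\rangle+\mu\langle r(s),w\rangle\langle r(s),z\rangle.$$
This is a quadratic in $s$ with leading coefficient $(1+\mu)\|w\|^2\langle w,z\rangle>0$, so it has at most two zeros. □

We next describe what inputs can do to the one-term system
$$\dot y=Y_{b(t)}(y),\qquad Y_b(y)=-A^\top\phi\big(N(y)-b\big).\tag{3.6}$$
A continuous map $F:\mathbb R^m\to\mathbb R^m$ is *attainable* if, for every compact $\Omega$ and $\varepsilon>0$, there is a piecewise constant input on some interval $[0,T]$ such that all solutions of (3.6) starting in $\Omega$ satisfy $\|y(T)-F(y(0))\|<\varepsilon$. Attainable maps are closed under composition and under locally uniform limits.

Let $\mathcal L$ be the closed semigroup of attainable matrices. Let $\mathcal H$ be the closed convex cone generated by the matrices $H(v)$, $v\in U$. Put
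$$X_H=-A^\top H(A-I),\qquad Z_{H,c}(y)=-A^\top H\big[N(y+c)-N(c)\big].$$

**Lemma 3.2.** *All translations are attainable, and $I\in\mathcal H$. For $H\in\mathcal H$, $c\in\mathbb R^m$ and $t\ge0$, the time-$t$ map of $Z_{H,c}$ is attainable, and $e^{tX_H}\in\mathcal L$.*

*Proof.* Let $\mathcal C$ be the closure, under locally uniform convergence, of the convex cone generated by the fields $Y_b$. We claim that the time-$t$ map of any globally Lipschitz field $V\in\mathcal C$ is attainable.

Let $L$ be a Lipschitz constant of $V$. Take a closed ball $\mathcal B$ containing the unit neighbourhood of all trajectories of $V$ from $\Omega$ over $[0,t]$. Choose $c_i>0$ and $b_i$ with $\|\sum_ic_iY_{b_i}-V\|\le\delta$ on $\mathcal B$. Hold the inputs $b_i$ in turn for times $c_it/n$, and repeat this cycle $n$ times.

The fields $Y_{b_i}$ are bounded and uniformly continuous on $\mathcal B$. So for large $n$, while a solution stays in $\mathcal B$, it moves by $O(1/n)$ during a cycle, and the cycle replaces $y$ by $y+\frac tn(V(y)+\eta)$ with $\|\eta\|\le2\delta$. By the discrete Gronwall inequality, the solution stays within $2\delta te^{Lt}+O(1/n)$ of the trajectory of $V$. For small $\delta$ it never leaves $\mathcal B$, and the claim follows.

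As $\lambda\to\infty$, homogeneity gives
$$\lambda^{-1-\mu}Y_{-\lambda v}(y)=-A^\top\phi\big(v+N(y)/\lambda\big)\to-A^\top\phi(v).$$
Since $\phi$ is onto, $\mathcal C$ contains all constant fields. Thus translations are attainable. For $v\in U$, we then have
$$\mathcal C\ni\lambda^{-\mu}Y_{-\lambda v}+\lambda A^\top\phi(v)\ \to\ -A^\top D\phi(v)N(\cdot).$$
Hence $-A^\top H[N(\cdot)-N(c)]\in\mathcal C$ for all $H\in\mathcal H$. This field is globally Lipschitz, and a translation conjugates its flow to that of $Z_{H,c}$.

For $c=\lambda\mathbf 1$, we have $Z_{H,c}(y)=X_Hy$ whenever $y\ge-c$. Letting $\lambda\to\infty$ gives $e^{tX_H}\in\mathcal L$. Finally, the average of $H(v)$ over $v\in\{-1,1\}^m$ is $(1+\mu/m)I$, so $I\in\mathcal H$. □

The following lemma reduces universality to a statement about matrices.

**Lemma 3.3.** *Suppose that a subspace $W$ satisfies $\dim W\ge2$, $AW=W$, and $\xi\eta^\top\in\mathcal L$ for all $\xi,\eta\in W$. Then the two-term system (2.1) is universal.*

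*Proof. Step 1: choice of directions.* The nonnegative and the nonpositive vectors form disjoint, relatively closed subsets of the connected set $W\setminus\{0\}$, and negation exchanges them. They cannot cover this set. Since $AW=W$, there are a unit vector $\zeta\in W$ and indices $i,i'$ with
$$(A\zeta)_i>0>(A\zeta)_{i'}.$$
The orthogonal projections of $e_i$ and $e_{i'}$ onto $W$ are nonzero. After a small perturbation, $\zeta$ is parallel to neither of them. Hence there is a unit vector $\xi\in W\cap\zeta^\perp$ with $\xi_i\xi_{i'}\ne0$.

*Step 2: folding.* Let $Z$ be a finite nonnegative combination of fields $Z_{I,c}$. Composing their flows for short times gives attainable maps $F_\tau(y)=y+\tau Z(y)+O(\tau^2)$, with locally uniform error. For $a\in\mathbb R$, apply in turn $\xi\xi^\top$, $F_\tau$ and $\xi(a\xi+\tau^{-1}\zeta)^\top$. Letting $\tau\to0$ and then translating shows that
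$$y\mapsto\big[a_0+as+\zeta^\top Z(s\xi)\big]\xi,\qquad s=\xi^\top y,\tag{3.7}$$
is attainable for all $a_0,a\in\mathbb R$. Now
$$\zeta^\top Z_{I,c}(s\xi)=-s\langle A\zeta,A\xi\rangle+\sum_l(A\zeta)_l\big(|c_l+s\xi_l|-|c_l|\big).$$
Take $c_i=-s_0\xi_i$ and $c_l=1$ for $l\ne i$. On $[-1,1]$, the expression becomes an affine function plus a positive multiple of $|s-s_0|$. Using $i'$ instead of $i$ gives a negative multiple. So the bracket in (3.7) can be any continuous piecewise linear function on $[-1,1]$.

By density, for every $f$ and $\varepsilon$, some piecewise constant input $b_0$ on an interval $[0,T_0]$ achieves (2.2) for system (3.6), with $\rho=1$ and $T=T_0$.

*Step 3: the second term and smoothing.* Suppose that $\mu\ne\nu$. Put $y=\rho x$ and $b=\rho\tilde b$, and use $h\alpha\rho^\mu t$ as the new time. Then (2.1) becomes
$$x'=-A^\top\Big[\phi_{\mu,p}+\frac\beta\alpha\rho^{\nu-\mu}\phi_{\nu,q}\Big]\big(N(x)-\tilde b\big).$$
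Choose $\rho_n$ with $\rho_n^{\nu-\mu}\to0$. Choose uniformly bounded, smooth, $T_0$-periodic inputs $\tilde b_n$ converging to $b_0$ almost everywhere on $[0,T_0]$. Lemmas 2.1 and 2.2(ii) give (2.2) for large $n$.

If $\mu=\nu$, then $p=q$, and (2.1) is (3.6) up to a constant change of time. Only the smoothing is then needed. □

## 4. Main Results

We begin with entrainment. The first theorem extends convergence estimates of the type in [3] from constant data to pairs of solutions driven by an arbitrary input.

**Theorem 4.1.** *If both terms are admissible, then IFDS (2.1) is entrained, and the distance $\Delta(t)$ between two solutions is nonincreasing. For a $T$-periodic input, there is a unique $T$-periodic solution, and it attracts all solutions. If moreover $\chi(\mu,p)>0$, then:*

*(i) for $\mu>0$, we have $\Delta(t)\le\Delta(0)\big(1+ct\Delta(0)^\mu\big)^{-1/\mu}$, where $c>0$ is independent of the input and the initial states;*

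*(ii) for $\mu\le0$, we have $\Delta(t)\le\Delta(0)e^{-ct}$, where $c>0$ depends on the input and the initial states only through bounds on their norms.*

*Proof.* In the notation of Lemma 3.1,
$$\frac d{dt}\frac{\Delta^2}2=-h\alpha\langle\phi_{\mu,p}(r_1)-\phi_{\mu,p}(r_2),Au\rangle-h\beta\langle\phi_{\nu,q}(r_1)-\phi_{\nu,q}(r_2),Au\rangle.$$
The right side is continuous in $(y_1,y_2,b)$ and negative when $y_1\ne y_2$. By Lemma 2.1, these variables stay in a compact set. The right side is therefore bounded away from zero while $\Delta\ge\delta>0$, and so $\Delta$ decreases to zero.

In particular, solutions are unique and the period map is nonexpansive. Brouwer's theorem on an invariant ball gives a periodic solution. Entrainment makes it unique and globally attracting.

For (i), let $s_0$ minimize $\|r(s)\|$ over $\mathbb R$. Then $\|r(s)\|\ge|s-s_0|(\sigma-1)\Delta$ by (3.4), and $\int_0^1|s-s_0|^\mu ds\ge2^{-\mu}/(1+\mu)$. Equivalence of norms and (3.3) give $\dot\Delta\le-c'\Delta^{1+\mu}$, which integrates to (i). For (ii), Lemma 2.1 bounds $\|r(s)\|_p$ from above, so (3.3) gives $\dot\Delta\le-c\Delta$. □

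For a Euclidean term, admissibility cannot be weakened.

**Theorem 4.2.** *Let $p=2$ and $1<\sigma<\sigma^*(\mu)$. Put $\kappa=\sqrt{\sigma^2-1}$. Then IFDS (2.1) is universal for*
$$A=\begin{pmatrix}1&-\kappa\\ \kappa&1\end{pmatrix}\oplus\sigma I_{m-2},$$
*which is $\sigma$ times an orthogonal matrix.*

*Proof.* Identify $W=\operatorname{span}\{e_1,e_2\}$ with $\mathbb C$, so that $A$ acts on $W$ as multiplication by $1+\mathrm i\kappa$. For each unit vector $v=e^{\mathrm i\theta}\in W$, the matrix $H=I+\mu vv^\top$ lies in $\mathcal H$. It acts on $W$ by
$$Hz=(1+\mu/2)z+(\mu/2)e^{2\mathrm i\theta}\bar z.$$
Dividing $X_H$ by $(1+\mu/2)\kappa$ and varying $\theta$, we obtain the generators
$$z\mapsto-(\kappa+\mathrm i)z+k_\mu\sigma e^{\mathrm i\vartheta}\bar z,\qquad\vartheta\in\mathbb R.\tag{4.1}$$
On $W^\perp$, they all equal the same negative multiple of the identity.

Let $\vartheta=-2t$. The transition matrices of this time-dependent system are limits of products of exponentials, so they belong to $\mathcal L$. The substitution $z=e^{-\mathrm it}x$ gives $\dot x=-\kappa x+k_\mu\sigma\bar x$. Hence the transition matrix on $W$ is
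$$R_{-t}\operatorname{diag}\big(e^{\lambda_+t},e^{\lambda_-t}\big),\qquad\lambda_\pm=-\kappa\pm k_\mu\sigma,$$
where $R_t$ denotes rotation by $t$. The hypothesis $\sigma<\sigma^*(\mu)$ says exactly that $\lambda_+>0$.

The choice $H=I$ supplies the maps $e^{-\kappa t}R_{-t}$ on $W$, which also contract $W^\perp$. So, for $t,t_1,t_2\ge0$, the semigroup $\mathcal L$ contains a matrix that acts on $W$ as
$$e^{-\kappa(t_1+t_2)}R_{-t-t_1}\operatorname{diag}\big(e^{\lambda_+t},e^{\lambda_-t}\big)R_{-t_2}.$$
Fix $\theta,c\in\mathbb R$ and $t_2\ge0$. Determine $t$ and $t_1$ from
$$t+t_1=\theta+2\pi n,\qquad\lambda_+t-\kappa t_1=c.$$
Both tend to $+\infty$ with $n$, because $\lambda_+>0$. The matrices converge to $e^{c-\kappa t_2}R_{-\theta}\operatorname{diag}(1,0)R_{-t_2}$ on $W$ and to zero on $W^\perp$. These limits include every nonzero $\xi\eta^\top$ with $\xi,\eta\in W$, and $0\in\mathcal L$ by closedness. Lemma 3.3 applies. □

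For other norms, even an arbitrarily large least singular value may not be enough.

**Theorem 4.3.** *Let $p\ge1$ and $k_\mu K_{p,m}\ge1$. For every $\sigma>1$, there is a matrix $A$ with $\sigma_{\min}(A)=\sigma$ for which IFDS (2.1) is universal.*

*Proof.* Write $K=K_{p,m}$. Taking a limit in the definition of $K$ gives vectors $v,j$ with
$$\|v\|=1,\qquad\|j\|=K,\qquad j^\top v=1,\qquad I+\mu vj^\top\in\mathcal H.$$
Since $K\ge1/k_\mu>1$, the space $W=\operatorname{span}\{v,j\}$ is a plane. For $0\le\theta\le1$, the matrix $H_\theta=I+\theta\mu vj^\top$ lies in $\mathcal H$. It is the identity on $W^\perp$, and it acts on $W$ with determinant $1+\theta\mu>0$.

The symmetric part of $vj^\top$ has eigenvalues $(1\pm K)/2$ on $W$. So the minimum of $x^\top H_1x$ over unit vectors $x\in W$ is $(1+\mu/2)(1-k_\mu K)\le0$. Thus $x^\top H_{\theta_0}x=0$ for some unit $x\in W$ and some $\theta_0\in(0,1]$. Complete $x$ to an orthonormal basis of $W$ in which
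$$H_{\theta_0}|_W=\begin{pmatrix}0&a_1\\a_2&a_3\end{pmatrix},\qquad a_1>0.$$
This is possible because the determinant is nonzero and the second basis vector may change sign.

For $s>\sigma$, let $A$ equal $\sigma I$ on $W^\perp$, and set
$$A|_W=\begin{pmatrix}0&s\\ \sigma&0\end{pmatrix},\qquad M=(A-I)A^\top|_W=\begin{pmatrix}s^2&-\sigma\\-s&\sigma^2\end{pmatrix}.$$
Then $\sigma_{\min}(A)=\sigma$, and $M$ has two distinct positive eigenvalues $l_1<l_2$. The matrix $X_\theta:=X_{H_\theta}$ equals $-\sigma(\sigma-1)I$ on $W^\perp$. On $W$, it is similar to $-MH_\theta$ and has positive determinant. Its trace on $W$ is affine in $\theta$, is negative at $\theta=0$, and equals
$$sa_1+\sigma a_2-\sigma^2a_3$$
at $\theta=\theta_0$. Fix $s$ so large that this number is positive. The trace then changes sign at some $\theta_1\in(0,\theta_0)$.

Near $\theta_1$, the eigenvalues of $X_\theta|_W$ are $a(\theta)\pm\mathrm i\omega(\theta)$, where $\omega>0$ and $a$ changes sign. After a full turn,
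$$e^{2\pi X_\theta/\omega}\big|_W=e^{2\pi a/\omega}I.$$
These scalars fill a neighbourhood of one. Taking products, for every $c>0$ we find an element of $\mathcal L$ that equals $cI$ on $W$ and is a contraction on $W^\perp$.

Multiply $e^{tX_0}$ by the element with scalar $ce^{l_1t}$, and let $t\to\infty$. This gives $c\,\xi_0\eta_0^\top\in\mathcal L$ for all $c>0$, where $\xi_0,\eta_0\in W$ and $\xi_0\eta_0^\top$ is the spectral projection of $X_0|_W$ for the eigenvalue $-l_1$.

Finally, $e^{tX_{\theta_1}}|_W$ is conjugate to a rotation group. Both it and its transpose act transitively on the rays of $W$. Multiplying $c\,\xi_0\eta_0^\top$ by such matrices on both sides gives every nonzero $\xi\eta^\top$ with $\xi,\eta\in W$. Lemma 3.3 completes the proof. □

For quasi-norms, no special matrix is needed.

**Theorem 4.4.** *If $0<p<1$ and $\mu\ne0$, then IFDS (2.1) is universal for every $A$ with $\sigma_{\min}(A)>1$.*

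*Proof.* For $l\ne i$, take $v=\pm e_l+\varepsilon e_i+\sqrt\varepsilon\sum_{n\ne i,l}e_n$. As $\varepsilon\downarrow0$, we have $\varepsilon^{1-p}H(v)\to\pm\mu e_le_i^\top$. Hence $\mathcal H$ contains every matrix with zero diagonal. Since $I\in\mathcal H$, it also contains $P=I-\mathbf 1\mathbf 1^\top/m$.

Put $M=(A-I)A^\top$ and $\mathcal L'=(A-I)\mathcal L(A-I)^{-1}$. Then $e^{-tMH}\in\mathcal L'$ for $H\in\mathcal H$ and $t\ge0$. Also,
$$x^\top Mx=\|A^\top x\|^2-x^\top A^\top x\ge\sigma(\sigma-1)\|x\|^2.\tag{4.2}$$
In particular, $M$ is invertible and has positive diagonal.

The semigroup $\mathcal L'$ contains the group $\Gamma$ generated by the matrices $\exp(tMe_le_i^\top)$, with $t\in\mathbb R$ and $l\ne i$. We show that $\Gamma$ is transitive on $\mathbb R^m\setminus\{0\}$.

If $x$ has two nonzero coordinates, the tangent vectors $x_iMe_l$, $l\ne i$, span $\mathbb R^m$. The orbit of $x$ is then open by the inverse function theorem. If $x$ is a nonzero multiple of $e_i$, then $\exp(tMe_le_i^\top)x$ has two nonzero coordinates for small $t\ne0$, because $M_{ll}>0$. Thus all orbits in the connected set $\mathbb R^m\setminus\{0\}$ are open, and there is only one.

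Conjugation by $M^\top$ turns $\Gamma^\top$ into the same construction with $M^\top$ in place of $M$. So $\Gamma^\top$ is transitive too.

Along $\dot x=-MPx$, inequality (4.2) gives
$$\frac d{dt}\|Px\|^2\le-2\sigma(\sigma-1)\|Px\|^2.$$
Hence $Px$ decays exponentially and $x(t)$ converges to a multiple of $\mathbf 1$. The vector $\mathbf 1$ is fixed, so $e^{-tMP}$ converges to a rank-one element of $\mathcal L'$. Multiplying by $\Gamma$ on both sides gives all rank-one matrices. The same then holds for $\mathcal L$, and Lemma 3.3 applies with $W=\mathbb R^m$. □

These results combine into the following classification.

**Theorem 4.5.** *Let $m\ge2$, and let Assumption 2.2 hold.*

*(i) Suppose that each term with a nonzero exponent uses the Euclidean norm. Then $\sigma_0>1$ is a safe bound if and only if*
$$\sigma_0\ge\max\{\sigma^*(\mu),\sigma^*(\nu)\}.$$

*(ii) For arbitrary $p,q>0$, a safe bound exists in dimension $m$ if and only if*
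$$k_\mu K_{p,m}<1\quad\text{and}\quad k_\nu K_{q,m}<1.$$

*(iii) If a term with a nonzero exponent uses a non-Euclidean norm, then no safe bound exists for any sufficiently large $m$.*

*Whenever one of these criteria rules out $\sigma_0$, there is a universal matrix with $\sigma_{\min}(A)=\sigma_0$.*

*Proof.* Part (i) follows from Theorems 4.1 and 4.2 and Lemma 2.3. For (ii), note that $\chi(\mu,p)/\sigma\to1-k_\mu K_{p,m}$ as $\sigma\to\infty$ whenever this limit is finite. If both inequalities hold, both terms are therefore admissible for all large $\sigma$, and Theorem 4.1 applies. Otherwise, Theorem 4.3 or 4.4 supplies a universal matrix for each $\sigma_0>1$. Part (iii) follows from (ii) and Lemma 2.4. □

**Remark 4.1.** For $p\ge1$, $p\ne2$ and $\mu\ne0$, Lemma 2.4 places the critical dimension of the term $(\mu,p)$ at
$$m\asymp\Big(\frac{2+\mu}{|\mu|}\Big)^{2p/|p-2|},$$
with constants depending only on $p$. For $p=1$, we have $K_{1,m}=\sqrt m$, and the condition on this term is exactly $m<(2+\mu)^2/\mu^2$.

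**Remark 4.2.** The inputs constructed in Section 3 may oscillate rapidly and may be much larger than $\rho$. However, if the term responsible for universality has the smaller exponent, then $\rho_n\to0$ in Step 3 of Lemma 3.3. In that case, the behaviour in Lemma 2.3 occurs for inputs of arbitrarily small amplitude.

## 5. Examples

The conclusions below are exact and use no simulation.

**Example 1 (a single sinusoid).** Let $m=2$, $p=q=2$, $\mu=\nu=2$ and $h(\alpha+\beta)=4$. Identify $\mathbb R^2$ with $\mathbb C$, and take
$$A=1+\tfrac{\mathrm i}2,\qquad b(t)=-4+4\mathrm i+b_1e^{-15\mathrm it},\qquad b_1=\sqrt{52/45}.$$
Here $\sigma=\sqrt5/2\approx1.118$, which is below $\sigma^*(2)=2/\sqrt3\approx1.155$. In the positive quadrant, the residual is $\frac{\mathrm i}2y-b$. Writing it as $ze^{-15\mathrm it}$ gives
$$\dot z=-(1+2\mathrm i)|z|^2z+15\mathrm iz+15\mathrm ib_1.$$
As in the classical calculation of optical bistability [15], the equilibria correspond to the roots $x=|z|^2$ of a cubic:
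$$x^3-12x^2+45x-52=0,\qquad x\in\{4-\sqrt3,\ 4,\ 4+\sqrt3\}.$$
The Jacobian has trace $-4x$ and determinant $15(x-3)(x-5)$. So the outer equilibria are asymptotically stable, and the middle one is a saddle. The corresponding solutions
$$y(t)=8+8\mathrm i-2\mathrm i(z+b_1)e^{-15\mathrm it}$$
stay in the positive quadrant, since $2(|z|+b_1)<7$. Thus one sinusoidal input produces two stable periodic outputs, although the AVE is uniquely solvable at every instant.

**Example 2 (the parameters of [3]).** The test matrix in [3] is $\operatorname{tridiag}(-1,8,-1)$, which has $\sigma>6$.

- For $(\mu,\nu,p,q)=(0.4,\,1,\,7.2,\,0.5)$, Theorem 4.4 shows that this matrix is universal for every $m\ge2$.
- For $(\mu,\nu,p,q)=(2,\,-0.1,\,1.2,\,2.3)$, we have $k_\mu=\frac12$. Lemma 2.4 gives $K_{1.2,m}\ge2$ once $m-1\ge(2+\sqrt3)^3\approx51.98$. Hence no safe bound exists for $m\ge53$. This statement concerns the class of matrices, not the test matrix itself.
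- With the same exponents and $p=q=2$, both systems are entrained for the test matrix in every dimension, by Theorem 4.1.

**Example 3 (the fixed-time system).** The system in [4] has $p=q=2$, $\mu=\lambda_1-1$ and $\nu=\lambda_2-1$, where $0<\lambda_1<1<\lambda_2$. Its least safe bound is
$$\max_{i=1,2}\frac{1+\lambda_i}{2\sqrt{\lambda_i}}.$$
For the values $\lambda_1=0.5$ and $\lambda_2=1.5$ used there, this equals $3/\sqrt8\approx1.061$. For every $\sigma\in(1,3/\sqrt8)$, the matrix of Theorem 4.2 gives a system that settles in fixed time for constant data but is chaotic under suitable arbitrarily small periodic inputs.

## 6. Conclusions

A scalar gain that only changes the clock for a fixed AVE can change the dynamics completely when the right-hand side moves. Under Assumption 2.2, we found the exact singular value threshold for entrainment with Euclidean norms, and an exact criterion for a threshold to exist with general norms. Where these criteria fail, periodic inputs can make the system imitate any continuous interval map for a suitable matrix. If a quasi-norm carries a nonzero exponent, they can do so for every matrix with $\sigma_{\min}(A)>1$.

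When a non-Euclidean gain does have a safe bound, (3.2) gives only an upper estimate of the least one. Its exact value remains open, as does the excluded case $\mu=\nu$, $p\ne q$, where only the sufficient condition of Theorem 4.1 carries over directly.
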